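# On the Limits of Abstraction-Based Output Feedback: Irrational Steps on a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction-based design procedure is *relatively complete* if it succeeds whenever some sound finite-state abstraction admits a controller. Majumdar, Ozay and Schmuck state this guarantee for their output-feedback algorithm KAM, which they illustrate on translations of a torus observed through a grid. We determine when the guarantee is attainable for the disturbance-free plant that moves by $\pm\alpha$ along any one axis of the $d$-torus, starts in an unknown state, and has three sensor cells per axis.

We prove two results. (I) For $d=2$ and every irrational $\alpha$, finite-memory output feedback can simulate any two-counter machine from every initial state. (II) For computable $\alpha$, a sound and relatively complete procedure exists if and only if $\alpha$ is rational or $d=1$. For computable irrational $\alpha$ and $d\ge2$, it is $\Sigma^0_2$-complete to decide whether a regular safety specification has a sound finite abstraction that admits a controller. In that case, no function computable from the halting problem bounds the size of the smallest such abstraction.

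## 1 Introduction

Abstraction-based controller design replaces a plant by a finite-state model and solves a game on the model. If the game is lost, the model is refined. One would like this loop to succeed whenever an adequate finite model exists. For output feedback, Majumdar, Ozay and Schmuck [6] propose the algorithm KAM for this purpose, and state that the resulting loop is sound and relatively complete [6, Sec. 4.4]. Further frameworks for output feedback are given in [4, 13]. We ask for which plants any algorithm can have both properties.

Consider a stage with two rotary axes. In each step, the controller turns one axis forward or backward by a fraction $\alpha$ of a revolution. An encoder reports which third of the circle each axis is in, and the initial position is unknown. Up to scaling, this is the state space and sensor of the first example in [6, Sec. 5], except that the axes can now be moved separately.

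This plant seems to offer no usable memory. Its state space is compact and every input acts by an isometry. Every finite observation is consistent with an open set of initial states, so there is no reference position that a controller could recognize exactly.

Classical undecidability results rely on features that the stage lacks. Counter machines have unbounded registers [8], and piecewise affine maps read stored digits by expanding them [5]. For such plants, it follows quickly that soundness and relative completeness are incompatible. Recent results on linear systems use guarded programs [9] or non-diagonalizable dynamics [3].

The closest earlier idea is due to Miller [7], who simulates counter machines by timed automata with irrational constants. There, clocks can be reset and tested for equality. Plane-walking automata simulate counters when several heads can detect that they meet [12], and quasiperiodic tilings can be designed to carry computations [2]. Induction of interval exchanges has recently been used to prove undecidability for timed automata with existentially quantified parameters [16]. In our setting the parameter is fixed and arbitrary, and there is no reset, equality test or marker.

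We make two contributions.

**(I)** For every irrational $\alpha$, a finite-memory controller can operate the stage as two unbounded counters, from every initial state (Thm. 4.1). Each counter is a depth in the continued fraction of $\alpha$. The controller cannot store this expansion, which need not even be computable, so it recovers each step of the expansion from the plant. A suitable one-bit sensor suffices.

**(II)** For computable $\alpha$ and $d$ axes, a sound and relatively complete procedure exists exactly when $\alpha$ is rational or $d=1$ (Thm. 3.4). Hence the two guarantees stated in [6] cannot both hold for the two-axis stage with a computable irrational step, and no change to KAM can secure both. On this plant, the smallest adequate abstractions are not bounded even by the busy beaver function of the specification size.

## 2 Preliminaries

**Notation.** We identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. An *arc* is a half-open interval $[a,b)$ of $\mathbb T$, and a *box* is a product of two arcs. The partial computable functions are $\varphi_0,\varphi_1,\dots$.

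**Systems.** As in [6], a system $S=(X,X_0,U,F,Y,H)$ has states $X$, initial states $X_0$, finite input and output sets $U$ and $Y$, nonempty successor sets $F(x,u)$, and an output map $H:X\to Y$. It is *finite-state* if $X$ is finite.

**Trace Semantics.** A path $x_0u_0x_1\dots$ with $x_0\in X_0$ has the external sequence $H(x_0)u_0H(x_1)\dots$. These sequences form $\operatorname{Ext}(S)$. Their finite prefixes ending in an output form $\operatorname{EPrefs}(S)$.

**Control Problem.** A controller is a map $\mathcal C:Y(UY)^*\to U$. It has *finite memory* if $\mathcal C(\nu)$ depends only on the state of a finite automaton after reading $\nu$. It *enforces* an $\omega$-regular specification $\psi\subseteq Y(UY)^\omega$ on $S$ if all external sequences of $S$ that follow $\mathcal C$ lie in $\psi$. For finite-state $S$, the existence of such a controller is decidable, and one with finite memory can then be computed [1, 11].

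A *safety specification* is given by a *monitor*, which is a deterministic finite automaton with a rejecting sink. It consists of the sequences that never reach the sink. We write $|\psi|$ for the number of monitor states.

**Torus Plants.** For $\alpha\in(0,1)$ and $d\ge1$, the plant $S^d_\alpha$ has $X=X_0=\mathbb T^d$. Its inputs are the $2d$ signed unit vectors, and
$$F(z,u)=\{z+\alpha u\},\qquad H(z)=(\lfloor 3z_1\rfloor,\dots,\lfloor 3z_d\rfloor).$$
We write $\rightarrow,\leftarrow,\uparrow,\downarrow$ for the inputs that move the first two coordinates.

## 3 Sound and Relatively Complete Design

### 3.1 Winning Abstractions

**Definition 3.1.** A finite-state system $\widehat S$ is a *sound abstraction* of $S$ if $\operatorname{EPrefs}(S)\subseteq\operatorname{EPrefs}(\widehat S)$. It is a *winning abstraction* for $\psi$ if, in addition, some controller enforces $\psi$ on $\widehat S$.

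By König's lemma, soundness gives $\operatorname{Ext}(S)\subseteq\operatorname{Ext}(\widehat S)$. The controller therefore also enforces $\psi$ on $S$.

*Remark 1.* Soundness is the relation $S^\star\preccurlyeq\widehat S$ of [6, Sec. 3.2], with an abstraction map whose values are nonempty. By induction, conditions (A1)–(A3) there imply that a prefix reaches each abstract state to which it is mapped. Conversely, given the inclusion, one maps each prefix to all abstract states that it reaches.

**Definition 3.2.** A *design procedure* for a fixed system $S$ is an algorithm that reads a specification $\psi$ and may halt with success. It is *sound* if it succeeds only when some controller enforces $\psi$ on $S$. It is *relatively complete* if it succeeds whenever $\psi$ has a winning abstraction.

The next lemma is elementary and is proved in the appendix.

**Lemma 3.3.** *A safety specification $\psi$ has a winning abstraction if and only if a finite-memory controller enforces it on $S$. The abstraction can be chosen so that the external prefix determines its state. If the controller uses only the monitor as its memory, then $|Y|(|\psi|+1)$ abstract states suffice.*

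On the abstractions given by this lemma, state feedback and output feedback coincide.

### 3.2 The Boundary for Torus Plants

**Theorem 3.4.** *Consider the plant $S^d_\alpha$.*

**(a)** *Let $d\ge2$ and let $\alpha$ be irrational. There is a computable sequence of safety specifications $\psi_n$ such that:*

- *if $\varphi_n(n)$ diverges, then $\psi_n$ has a winning abstraction with at most $|Y|(|\psi_n|+1)$ states;*
- *if $\varphi_n(n)$ halts, then every external sequence of the plant violates $\psi_n$.*

*Hence no design procedure is sound and relatively complete.*

**(b)** *Let $d\ge2$ and let $\alpha$ be irrational and computable. The set of safety specifications that have a winning abstraction is $\Sigma^0_2$-complete. Hardness holds among specifications that are enforced by a computable controller. No function of $|\psi|$ computable with a halting oracle bounds the size of the smallest winning abstraction.*

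**(c)** *Let $\alpha$ be rational, or let $d=1$ and $\alpha$ be computable. Then there is a sound and relatively complete procedure for all $\omega$-regular specifications.*

We prove the theorem in Sec. 5, using the construction of the next section.

## 4 Computing With an Irrational Step

Throughout this section, $d=2$ and $\alpha$ is irrational. We allow more general sensors. A map $H:\mathbb T^2\to Y$ is an *asymmetric box sensor* if its level sets are finite unions of boxes and no nonzero translation preserves $H$. The grid sensor is an example.

A *routine* is a program with finite memory that reads outputs and applies inputs. It may call earlier routines, but there is no recursion.

**Theorem 4.1.** *For every irrational $\alpha$ and every asymmetric box sensor, there are pairwise disjoint boxes $Z(c)$ and values $\mu(c)$ of a finite register, for $c=(c_1,c_2)\in\mathbb N^2$, with the following property. Say that $c$ is encoded if the state is in $Z(c)$ and the register holds $\mu(c)$. There are terminating routines that*

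1. *encode $(0,0)$, starting from any state;*
2. *increment either encoded counter, or decrement it if it is positive;*
3. *report whether a given encoded counter is zero, leaving $c$ encoded.*

We first build one counter from a single primitive, the *slide*. We then show that slides can also be performed on the part of the state that this counter leaves unused. Running the same construction there gives the second counter.

### 4.1 Slides

Let $\Gamma=\mathbb Z+\alpha\mathbb Z\subset\mathbb R$. For $s=p+t\alpha$, let $\tau(s)=t$, and let $[s]$ be the class of $s$ in the 25-element group $\Gamma/5\Gamma$.

**Lemma 4.2.** *The origin of $\mathbb T^2$ can be chosen so that, for every box with corners in $\Gamma^2$, some routine tests whether the state is in that box and restores the state.*

The proof is in the appendix. We use the lemma for finitely many boxes only.

Fix $\rho\in\Gamma\cap(0,1/3)$. For $z=(x,y)\in[0,\infty)^2$ and $j\in\{1,2\}$, define the *window* and its *width* by
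$$I_j(z)=[-y/j,\;x],\qquad w_j(z)=x+y/j.$$
Thus $s\in I_j(z)$ exactly when $z+s(-1,j)$ is in the closed quadrant.

For $\varepsilon=\pm1$, the operation $\mathsf{Slide}(j,\varepsilon)$ selects the $s\in\Gamma\cap I_j(z)$ with least positive $\varepsilon\tau(s)$. It moves the state to $z+s(-1,j)$ and returns $[s]$. We call $s$ its *displacement*.

**Lemma 4.3.** *Some routine performs $\mathsf{Slide}(j,\varepsilon)$ whenever $0<w_j(z)<\rho/2$.*

*Proof.* Apply the translation $\varepsilon\alpha(-1,j)$ repeatedly until the state is again in $[0,\rho)^2$.

▶ After $t$ repetitions, the state is $z+s(-1,j)$ modulo $\mathbb Z^2$, for any $s\in\varepsilon t\alpha+\mathbb Z$. If such an $s$ lies in $I_j(z)$, both coordinates lie in $[0,jw_j(z)]\subset[0,\rho)$.

▶ Conversely, suppose the state is in $[0,\rho)^2$, and choose $s$ with $x-s\in[0,\rho)$. Then $|s|<\rho$, so $y+js\in(-2\rho,3\rho)$. This number is congruent to a point of $[0,\rho)$. Since $3\rho<1$, it equals that point, and $s\in I_j(z)$.

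The routine therefore stops at the required $s$, which exists by density. Finally, $s=\varepsilon(t\alpha-r)$, where $r$ counts how often the first coordinate wraps around. A wrap occurs when that coordinate is in $[0,\alpha)$ for $\varepsilon=1$, or in $[1-\alpha,1)$ for $\varepsilon=-1$. These are box tests. Counting $t$ and $r$ modulo 5 gives $[s]$. ∎

Slides preserve $w_j$, and $\mathsf{Slide}(j,-\varepsilon)$ undoes $\mathsf{Slide}(j,\varepsilon)$. The total displacements of successive slides enumerate the elements of $\Gamma\cap I_j(z)$ with $\varepsilon\tau>0$, in order of increasing $\varepsilon\tau$.

### 4.2 Euclid's Algorithm and Jumps

Run the subtractive Euclidean algorithm on $\alpha$ and $1-\alpha$. It produces pairs $\ell_k>m_k>0$ with
$$\{\ell_{k+1},m_{k+1}\}=\{\ell_k-m_k,\;m_k\}.$$
By induction, each pair is a basis of $\Gamma$ and satisfies $\tau(\ell_k)\tau(m_k)<0$. Moreover,
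$$\ell_{k-1}=\ell_k+m_k,\qquad m_{k+1}\le m_k,\qquad m_{k+2}=\min\{m_{k+1},\,|\ell_k-2m_k|\}.\tag{1}$$

The step from $k$ to $k+1$ is a *turn* if $\ell_k<2m_k$, that is, if $\ell_{k+1}=m_k$. Every other step has $m_{k+1}=m_k$, so there are infinitely many turns. Since $m_k=\ell_{k-1}-\ell_k\to0$, it follows that $\ell_k\to0$. We discard initial terms and renumber so that the indices start at $-3$, we have $\ell_{-3}<\rho/2$, and the step from 0 to 1 is a turn.

The next lemma is a form of the classical three-gap theorem for return times [15]. We include the proof because the endpoints matter.

**Lemma 4.4.** *Let $\ell_k\le w_j(z)<\ell_k+m_k$. The displacement of a slide is one of $\pm m_k,\ \pm\ell_k,\ \pm(\ell_k-m_k)$. Every element $i\ell_k+i'm_k$ of $I_j(z)$, with $i,i'\in\mathbb Z$, is reached by at most $|i|+|i'|$ slides with the same $\varepsilon$.*

*Proof.* Drop the index $k$ and write $I=I_j(z)=[-p,q]$. Replacing $(I,\varepsilon)$ by $(-I,-\varepsilon)$ if necessary, assume $\varepsilon\tau(m)>0$.

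An element whose two coefficients are nonzero and have equal signs has absolute value at least $\ell+m$, so it is outside $I$. Hence the elements of $\Gamma\cap I$ with $\varepsilon\tau>0$ have the form $hm-h'\ell$ with $h,h'\ge0$. For these, $\varepsilon\tau=h|\tau(m)|+h'|\tau(\ell)|$.

Consider the element that minimizes $\varepsilon\tau$. If $h'=0$, it is $m$, because $I$ is an interval containing 0. Likewise, if $h=0$, it is $-\ell$. Otherwise, minimality gives $m\notin I$. Then $q<m$ and $p>\ell-m$, so $m-\ell$ lies in $I$ and is the minimizer.

Each further slide increases $h+h'$ in the total displacement by at least one. This gives the second claim. ∎

The *tag* of level $k$ is $([\ell_k],[m_k])$. It is all that a routine remembers about $k$.

**Lemma 4.5.** *Fix integers $(i,i')\ne(0,0)$ and $j\in\{1,2\}$. One routine does the following for all $k\ge0$, given the tag of level $k$ and a state $z$ with*
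$$\ell_k\le w_j(z)<\ell_{k-3}.\tag{2}$$
*It decides whether $s=i\ell_k+i'm_k$ lies in $I_j(z)$, finds the sign of $\tau(s)$ if so, and restores $z$. A variant, $\mathsf{Jump}(j,s)$, ends at $z+s(-1,j)$ when $s\in I_j(z)$. Both act on the plant only through slides with this $j$.*

*Proof.* Lem. 4.4 applies at level $k$, $k-1$ or $k-2$. Write $\ell=\ell_k$ and $m=m_k$. Up to sign, every displacement is among
$$m,\quad \ell,\quad \ell-m,\quad \ell+m,\quad \ell+2m,\quad 2\ell+m.$$
All coefficients are in $[-2,2]$, so the returned class and the tag determine them exactly.

Passing from one basis to the preceding one at most doubles the sum of the absolute coefficients. If $s\in I_j(z)$, it is therefore reached within $4(|i|+|i'|)$ slides, with $\varepsilon$ the sign of $\tau(s)$. The routine tries that many slides for each $\varepsilon$, adds up the coefficients, and undoes the slides. The variant stops on reaching $s$. ∎

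For a fixed nonzero integer combination $\gamma$ of $\ell_k$ and $m_k$, we obtain two tests whenever (2) holds:
$$x\ge\gamma\iff\gamma\in I_j(z)\quad(\text{if }\gamma>0),\qquad\quad y<\gamma\iff-\gamma\notin I_1(z)\quad(\text{if }x\ge|\gamma|).\tag{3}$$

### 4.3 Illustrative Example

For $\alpha=(\sqrt5-1)/2$, the numbers $\ell_k$ are consecutive powers of $\alpha$, and every step is a turn. The controller will keep $y$ small and will keep $x$ equal to a sum of two such powers plus a remainder. The counters record the positions of the first two digits 1 in the greedy base-$1/\alpha$ expansion of $x$.

To move a digit, the controller must add a very small number $m$ to $x$ without changing $y$. It uses two jumps and the identity
$$m(-1,2)-2m(-1,1)=(m,0).$$
These jumps take arbitrarily many steps of the plant, but the plant itself signals when each slide ends.

For general $\alpha$, the controller must also discover whether the next Euclidean step is a turn. This is delicate when $\ell_k$ is very close to $2m_k$. The first loop of $\mathsf{Down}$ below waits until $y$ is small enough to reveal the answer.

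### 4.4 One Counter

Let $E_k=[0,m_k)\times[0,m_{k+1})$, so that $E_{k+1}\subseteq E_k$. We are *at level $k$ with offset $e$* if $z=(\ell_k,0)+e$, where $e\in E_k$, and the tag of level $k$ is stored. Then $x\in[\ell_k,\ell_{k-1})$, and by (1),
$$\ell_k\le w_j(z)<\ell_k+2m_k\le\ell_{k-2}.\tag{4}$$

**Proposition 4.6.** *There are routines that do the following for all $k\ge0$.*

- $\mathsf{Fits}$, *at level $k$ with offset $e$, reports whether $e\in E_{k+1}$ and changes nothing.*
- $\mathsf{Down}$ *moves from level $k$ to level $k+1$. It preserves the offset if that offset is in $E_{k+1}$.*
- $\mathsf{Up}$ *moves from level $k+1$ to level $k$ and preserves the offset.*

*The last two also report whether the step from $k$ to $k+1$ is a turn. All three act only through slides, whose widths lie in $(0,3\ell_k)$.*

*Proof.* ▶ We first define an auxiliary test $\mathsf{Look}$. Given the tag of level $k$ and $\ell_k\le w_1(z)<\ell_k+2m_k$, it decides whether
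$$x\ge\ell_k\quad\text{and}\quad y<m_{k+2}.$$
Using (3), it first tests $x\ge\ell_k$. If this holds, it tests $y<\ell_k-2m_k$ and $y<2m_k-\ell_k$. If both fail, the answer is no, by (1).

Otherwise, since $y\ge0$, it has learned the sign of $\ell_k-2m_k$. It then knows whether the step is a turn, how to express $\ell_{k+1}$ and $m_{k+1}$ in the current basis, and the tag of level $k+1$. By (1), it only remains to test $y<m_{k+1}$.

▶ $\mathsf{Fits}$ answers yes exactly when $\mathsf{Look}$ does and $x<\ell_k+m_{k+1}$.

▶ Write $(\ell,m)=(\ell_{k+1},m_{k+1})$, so that $\ell+m=\ell_k$. The routine $\mathsf{Down}$ is as follows.

> 1. While $\mathsf{Look}$ answers no, perform $\mathsf{Slide}(1,+1)$.
> 2. Replace the stored tag by that of level $k+1$.
> 3. While $x\ge\ell+m$, perform $\mathsf{Jump}(1,2m)$ and then $\mathsf{Jump}(2,-m)$.

Line 1 preserves $w_1$. If its loop is entered, the initial offset has $e_2\ge m_{k+2}$, so $w_1\ge\ell_k+m_{k+2}$. The slides visit a dense subset of the segment $x+y=w_1$ in the quadrant. They eventually reach $y<m_{k+2}$, and then $x\ge\ell_k$. Hence line 1 terminates.

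One round of line 3 performs
$$(x,y)\longmapsto(x-2m,\;y+2m)\longmapsto(x-m,\;y).$$
The displacements lie in their windows, because $2m<\ell+m\le x$ and $m\le(y+2m)/2$. The widths are $x+y$ and $x-m+y/2$. These, and the widths used in the loop test, lie in $[\ell,\ell_k+2m_k)$. By (4), they satisfy (2) for level $k+1$.

The loop ends with $x\in[\ell,\ell+m)$ and $y<m_{k+2}$, so we are at level $k+1$. If the initial offset is in $E_{k+1}$, line 1 does not move the state and line 3 runs exactly once. The offset is then preserved.

▶ $\mathsf{Up}$ performs $\mathsf{Jump}(2,m)$ and then $\mathsf{Jump}(1,-2m)$:
$$(\ell+e_1,e_2)\longmapsto(\ell-m+e_1,\;2m+e_2)\longmapsto(\ell_k+e_1,e_2).$$
All three points are in the quadrant, and the widths again lie in $[\ell,\ell_k+2m_k)$.

To find the new tag, observe that $m_k$ is the one of $\ell,m$ whose $\tau$-value has sign opposite to $\tau(\ell+m)$. Both $m$ and $\ell+m$ lie in the final window $I_1$, so Lem. 4.5 supplies the required signs. The step is a turn exactly when $m_k=\ell$.

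All widths used are positive and smaller than $\ell_k+2m_k<3\ell_k$. ∎

We count turns rather than levels. Let $1=k(0)<k(1)<\cdots$ be the positive levels entered by a turn. We call level $k(a)$ *stage $a$*, and put
$$\eta_a=\ell_{k(a)},\qquad G_a=E_{k(a)}.$$
Since $m_k$ is constant between turns,
$$m_{k(a)}=\eta_{a+1},\qquad\text{and for }a\ge1,\quad \eta_a+\eta_{a+1}=\ell_{k(a)-1}\le\eta_{a-1}.\tag{5}$$

**Proposition 4.7.** *There are routines, acting only through slides, that do the following for all $a\ge0$.*

- $\mathsf{Next}$ *moves from stage $a$ to stage $a+1$. It preserves the offset if that offset is in $G_{a+1}$.*
- $\mathsf{Back}$ *moves from stage $a+1$ to stage $a$ and preserves the offset.*
- $\mathsf{Room}$, *at stage $a$, reports whether the offset is in $G_{a+1}$ and changes nothing.*

*For $a\ge1$, all their widths lie in $(0,3\eta_{a-1})$.*

*Proof.* From any level $k$ with $k(a)\le k<k(a+1)$, we can return to stage $a$. Apply $\mathsf{Up}$ until it reports a turn, which happens on reaching level $k(a)-1$, and then apply $\mathsf{Down}$ once. This preserves the offset, because $E_k\subseteq G_a$. Call this routine $\mathsf{Reset}$.

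▶ $\mathsf{Next}$ applies $\mathsf{Down}$ until it reports a turn.

▶ $\mathsf{Back}$ applies $\mathsf{Up}$ once and then $\mathsf{Reset}$.

▶ $\mathsf{Room}$ applies $\mathsf{Down}$ as long as no turn has been reported and $\mathsf{Fits}$ answers yes. Since the sets $E_k$ are nested, it crosses a turn exactly when the offset is in $G_{a+1}$. It returns by $\mathsf{Back}$ in that case and by $\mathsf{Reset}$ otherwise.

All levels visited are at least $k(a)-1$. The bound on the widths follows from Prop. 4.6 and (5). ∎

### 4.5 Two Counters

The next lemma lets us treat the offset as the state of a second plant.

**Lemma 4.8.** *Suppose the tag of a level $k\ge0$ is stored and $z=(\ell_k,0)+e$, where $e\in[0,\infty)^2$ and $0<w_j(e)<3m_k$. Some routine performs $\mathsf{Slide}(j,\varepsilon)$ on $e$. That is, it ends at $(\ell_k,0)+e'$, where $e'$ is the result of that slide, and returns the class of its displacement.*

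*Proof.* We have $w_j(z)=\ell_k+w_j(e)<\ell_k+3m_k\le\ell_{k-3}$, so (2) holds. Moreover,
$$I_j(e)=\{s\in I_j(z): x-s\ge\ell_k\}.$$
Repeat $\mathsf{Slide}(j,\varepsilon)$ on $z$ until the first coordinate is again at least $\ell_k$. This is tested by (3) with the same $j$. The total displacement is then the element of $\Gamma\cap I_j(e)$ with least positive $\varepsilon\tau$. Its class is the sum of the returned classes. ∎

Replace every slide in $\mathsf{Next}$ and $\mathsf{Back}$ by the routine of Lem. 4.8, and give the resulting copies their own tag register. We call them $\mathsf{Next}'$ and $\mathsf{Back}'$. There is only one layer of nesting, so the memory remains finite.

*Proof of Thm. 4.1.* For $c=(c_1,c_2)$, put $a=c_1$ and $b=c_1+c_2+2$. Let
$$Z(c)=(\eta_a+\eta_b,0)+G_b,$$
and let $\mu(c)$ consist of the tags of stages $a$ and $b$.

▶ Write a point of $Z(c)$ as $(\eta_a,0)+e$. Then $e$ is at stage $b$. We claim that, for all $h\ge0$,
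$$e\in G_h\iff h\le b-2.\tag{6}$$
By (5), $e_1\in[\eta_b,\eta_{b-1})$. Hence $e_1<m_{k(h)}=\eta_{h+1}$ exactly when $h\le b-2$. In that case also $e_2<m_{k(b)+1}\le m_{k(h)+1}$, which proves (6).

In particular, the state is at stage $a$ with offset $e$. Its first coordinate determines $a$ and then $b$, so the boxes $Z(c)$ are disjoint.

▶ Let $b\ge a+2$. Moving $e$ between stages $b$ and $b+1$ uses widths below
$$3\eta_{b-1}\le3\eta_{a+1}=3m_{k(a)}.$$
Lem. 4.8 therefore applies to every slide in such a call of $\mathsf{Next}'$ or $\mathsf{Back}'$. The counter operations are as follows.

| Operation | Routine | New $(a,b)$ |
|---|---|---|
| increment $c_2$ | $\mathsf{Next}'$ | $(a,b+1)$ |
| decrement $c_2>0$ | $\mathsf{Back}'$ | $(a,b-1)$ |
| increment $c_1$ | $\mathsf{Next}'$, then $\mathsf{Next}$ | $(a+1,b+1)$ |
| decrement $c_1>0$ | $\mathsf{Back}$, then $\mathsf{Back}'$ | $(a-1,b-1)$ |

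The inner stage exceeds the outer stage by at least two before and after each call. In the third row, $\mathsf{Next}$ preserves the offset by (6).

▶ By (6), $c_2=0$ exactly when $\mathsf{Room}$ answers no. Also, $c_1=0$ exactly when the state is in the fixed box $(\eta_0,0)+G_0$, which is tested by Lem. 4.2.

▶ The box $Z(0,0)$ has corners in $\Gamma^2$. To reach it, apply $\rightarrow$ until the first coordinate is in the required arc, and then apply $\uparrow$ until the second is. Both loops terminate from every state, because $\alpha$ is irrational. Finally, store the constant $\mu(0,0)$. ∎

## 5 Consequences for Abstraction

We use two-counter programs with two further instructions. The instruction `ask` branches on an answer in $\{0,1,\mathit{stop}\}$, and `fail` ends the run unsuccessfully. Every other run continues forever. By Minsky's encoding [8], such programs can carry out arbitrary computations between queries.

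A program $P$ defines a safety specification $\psi_P$ for $S^d_\alpha$, using only the first two coordinates. Its monitor runs the initialization of Thm. 4.1 and then executes $P$ with the counter routines, under the following rules.

- It rejects any input other than the one prescribed by the current routine.
- Each instruction starts with the inputs $\rightarrow\leftarrow$, so that it takes time.
- At `ask`, it accepts $\rightarrow$, $\leftarrow$ or $\uparrow$ as the three answers, and then requires the opposite input.
- At `fail`, it rejects.

For fixed $\alpha$, the routines are fixed finite objects. Thus $P\mapsto\psi_P$ is computable even if $\alpha$ is not.

*Proof of Thm. 3.4.* ▶ **(a)** Let $P_n$ compute $\varphi_n(n)$ without queries and fail if the computation halts. Put $\psi_n=\psi_{P_n}$.

If the computation halts, every external sequence either departs from the prescribed inputs or reaches `fail`, by Thm. 4.1. If it diverges, following the monitor enforces $\psi_n$, and Lem. 3.3 gives the abstraction. A sound and relatively complete procedure would therefore enumerate the complement of the halting set, which is impossible.

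▶ **(b), membership.** A word is in $\operatorname{EPrefs}(S^d_\alpha)$ exactly when, in each coordinate, certain arcs with endpoints in $\frac13\mathbb Z+\alpha\mathbb Z$ have a common point. Equality of such numbers is decided from their coefficients, and their order by approximating $\alpha$. The prefix language is thus decidable, and soundness of a given abstraction is a $\Pi^0_1$ property. Existence of a winning abstraction is in $\Sigma^0_2$.

▶ **(b), hardness.** The set $A=\{n:\varphi_n\text{ is not total}\}$ is $\Sigma^0_2$-complete. For indices $n$ and $g$, let $P_{n,g}$ perform the following rounds, for $i=0,1,\dots$.

> Ask. If the answer is $\mathit{stop}$, compute $\varphi_n(i)$ and fail if this halts. Otherwise compute $\varphi_g(i)$, fail if it differs from the answer, and continue if it agrees.

We choose $g$ so that no finite-memory controller can answer correctly forever. Enumerate the finite-memory controllers as $\mathcal C_0,\mathcal C_1,\dots$. Define a partial computable function $f(n,g,i)$ by simulating $\mathcal C_i$ from the state 0, together with the monitor of $P_{n,g}$, until the first of these events:

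- the monitor rejects or the controller answers $\mathit{stop}$, in which case the value is 0;
- the controller answers the query of round $i$ with a bit $\beta$, in which case the value is $1-\beta$.

The recursion theorem gives an index $g$, computable from $n$, with $\varphi_g(i)=f(n,g,i)$ for all $i$. This function is total, by induction on $i$. Indeed, a simulation that has not yet ended uses only the terminating computations $\varphi_g(0),\dots,\varphi_g(i-1)$ before it reaches the query of round $i$.

Let $\psi=\psi_{P_{n,g}}$. The computable controller that follows the monitor and answers $\varphi_g(i)$ in every round $i$ enforces $\psi$.

If $\varphi_n(i)$ diverges, a finite-memory controller also enforces $\psi$. It stores the first $i$ correct answers and answers $\mathit{stop}$ in round $i$.

Conversely, suppose $\mathcal C_i$ enforces $\psi$, and consider its run from the state 0. A bit given in round $i$ would be wrong, by the definition of $g$. So it answers $\mathit{stop}$ in some round $i'\le i$. Since the run is never rejected, $\varphi_n(i')$ diverges.

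By Lem. 3.3, $\psi$ has a winning abstraction exactly when $n\in A$.

▶ **(b), size.** Suppose a size bound were computable with a halting oracle. With that oracle, we could list all finite systems within the bound and decide which are sound and winning. This would decide a $\Sigma^0_2$-complete set with a halting oracle, which is impossible.

▶ **(c)** In both cases, soundness of a given abstraction is decidable (Lem. A.1). Enumerate all finite-state systems, and stop at the first one that is sound and admits a controller. ∎

*Remark 2.* The specifications can be written in linear temporal logic using only *next* and *always*. Let the monitor read one output and one input per step, and number its states from 1. Before each step from state $q$, require the closed walk
$$v_q=\;\rightarrow\rightarrow\leftarrow\leftarrow(\uparrow\downarrow)^q\leftarrow\rightarrow.$$
In the padded input sequence, $\leftarrow\leftarrow$ occurs only at positions 3 and 4 of these walks. An occurrence of $v_q$ therefore identifies the monitor state. The formula requires the initial walk. It also requires that every occurrence of $v_q$ be followed by a non-rejecting step and by the walk of the successor state. The proofs above apply unchanged to the padded monitor.

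## 6 Hybrid System Examples

**Example 6.1.** After scaling, the step $0.4$ in [6, Sec. 5] becomes $\alpha=2/15$. A $15\times15$ grid is then an exact abstraction of $S^2_\alpha$.

Now replace $2/15$ by any computable irrational number, however close. KAM remains effective, since it manipulates finite unions of boxes with corners in $(\frac13\mathbb Z+\alpha\mathbb Z)^2$. The premise of its soundness theorem, that all reachable outputs have been explored, holds because $X_0=X$. By Thm. 3.4(a), iterative design with KAM must be either unsound or not relatively complete on this plant. The obstruction already occurs among specifications whose winning abstractions, when they exist, have linear size.

**Example 6.2.** The indicator of $[0,1/2)^2$ is an asymmetric box sensor. Thm. 4.1 and the proof of Thm. 3.4(a) therefore apply with a single output bit.

Another such sensor reports, for each coordinate, whether it is in $[0,\alpha)$. A controller is then a finite automaton with two two-way heads on Sturmian words of slope $\alpha$. The heads cannot sense each other, and there are no end markers. By Thm. 4.1, such automata simulate two-counter machines for every irrational slope, wherever the heads start.

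Our lower bounds use exact steps of equal length on two separately driven axes. They make no claim about plants with disturbances, or about the plant of [6] with only its two diagonal inputs.

## A Additional Proofs

*Proof of Lem. 3.3.* A winning abstraction admits a finite-memory controller [1, 11], and this controller also enforces $\psi$ on $S$.

Conversely, let a finite-memory controller $\mathcal C$ enforce $\psi$ on $S$. For $\nu\in\operatorname{EPrefs}(S)$, define $\pi(\nu)$ as follows. If $\nu$ follows $\mathcal C$, it is the triple of the last output, the controller state and the monitor state. Otherwise it is the last output paired with a symbol $\top$.

Let $\widehat S$ have the states $\pi(\nu)$, with the first component as output. Its initial states are $\pi(y)$ for $y\in H(X_0)$. It has a $u$-transition from $\pi(\nu)$ to $\pi(\nu uy)$ for each $\nu uy\in\operatorname{EPrefs}(S)$. This system is finite and sound, and its successor sets are nonempty.

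The value $\pi(\nu uy)$ depends only on $\pi(\nu)$, $u$ and $y$. Hence external prefixes determine abstract states. Under $\mathcal C$, the abstraction stays among the triples, and these track the controller and the monitor correctly. No triple contains the rejecting sink, because $\mathcal C$ enforces $\psi$ on $S$. Thus $\widehat S$ is winning.

If the controller state is the monitor state, there are at most $|Y|(|\psi|+1)$ abstract states. ∎

*Proof of Lem. 4.2.* The sensor is constant on the cells of some finite grid of boxes. By asymmetry, two horizontally adjacent cells have different outputs, and so do two vertically adjacent cells. Choose the origin so that the two common sides lie on $x=0$ and $y=0$, respectively.

Call $z$ and $z'$ *$n$-equivalent* if $H(z+\alpha g)=H(z'+\alpha g)$ for all $g\in\{-n,\dots,n\}^2$. A fixed closed walk determines the equivalence class of the state. It suffices to show that a box $R$ with corners in $\Gamma^2$ is a union of classes for some $n$.

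Otherwise there are $n$-equivalent points $z_n\in R$ and $z'_n\notin R$ for every $n$. Pass to a subsequence along which $z_n\to z$ and $z'_n\to z'$.

▶ Suppose $v=z'-z\neq0$. The set $\{p:H(p)\ne H(p+v)\}$ is a nonempty finite union of boxes. It contains a nonempty open set on which both $H(p)$ and $H(p+v)$ are constant. By density, some $z+\alpha g$ lies in this open set. Then $H(z_n+\alpha g)\ne H(z'_n+\alpha g)$ for large $n$, a contradiction.

▶ Suppose $z=z'$. Along a further subsequence, $z_n$ and $z'_n$ lie on different sides of one boundary line of $R$ through $z$. By symmetry, let this line be $x=\gamma$ with $\gamma\in\Gamma$. Locally, one point has $x<\gamma$ and the other has $x\ge\gamma$.

Take $g_1=-\tau(\gamma)$. By density, choose $g_2$ so that $z+\alpha g$ is in the relative interior of the chosen common side on $x=0$. Again $H(z_n+\alpha g)\ne H(z'_n+\alpha g)$ for large $n$, a contradiction. ∎

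**Lemma A.1.** *If $\alpha$ is rational, or if $d=1$ and $\alpha$ is computable, it is decidable whether a finite-state system is a sound abstraction of $S^d_\alpha$.*

*Proof.* ▶ Let $\alpha=p/q$. The inputs permute the cells of the grid of side $1/(3q)$, and $H$ is constant on each cell. This gives a finite-state system with the same prefixes. Soundness is then an inclusion of regular languages.

▶ Let $d=1$ and let $\alpha$ be irrational and computable. We use Semenov's theorem [14, 10]. Let $\xi$ be a computable infinite word. Suppose that, for each finite word $v$, one can compute $N$ such that $v$ either does not occur in $\xi$ after position $N$ or occurs in every factor of length $N$. Then the monadic second-order theory of $(\mathbb N,<,\xi)$ is decidable.

Put $\xi(t)=H(t\alpha)$, which is computable. A word $v$ occurs at position $t$ exactly when $t\alpha$ lies in a computable intersection $J_v$ of arcs with endpoints in $\frac13\mathbb Z+\alpha\mathbb Z$. If $J_v$ is nonempty, it has nonempty interior. The sets $J_v-t\alpha$, for $0\le t\le N$, then cover $\mathbb T$ for some $N$, which can be found by search. So the theorem applies to $\xi$.

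A finite trace from a state $x$ is also produced from all states in some arc $[x,x+\delta)$. It is therefore produced from $t\alpha$ for arbitrarily large $t$. Hence $\operatorname{EPrefs}(S^1_\alpha)$ is exactly the set of traces of finite walks on $\mathbb N$, with steps $\pm1$ and labels $\xi$.

Take a finite automaton, with state set $Q$, for the complement of $\operatorname{EPrefs}(\widehat S)$. The abstraction is unsound exactly when some such walk drives this automaton to acceptance. This is a reachability question in $\mathbb N\times Q$. It is expressible in the monadic theory of $(\mathbb N,<,\xi)$, with one set variable for each element of $Q$, and is thus decidable. ∎
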